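# Asymptotically Sharp Collusion Thresholds for Laplace and Gaussian Fingerprints Under General Utility Criteria

Claude

*Autonomous unpublished manuscript*

***Abstract*—An owner who gives each recipient an independently perturbed copy of a database obtains differential privacy, and may hope that the same noise identifies whoever leaks the data. We determine what a coalition can leak without being identified, for Laplace or Gaussian noise of scale $b$, arbitrary attacks, and general utility criteria. The results are asymptotic. The number $c$ of colluders is large and at least $(\ln N)^3$, where $N$ is the number of entries, and the false accusation probability $\delta$ is below a large power of $1/c$. For leaks from any finite set, such as a set of trained models, the coalition can anonymously reach the same worst-case utility as a mechanism whose maximal leakage on every Euclidean ball of radius $r=bc^{-1/4}$ is at most $(cr/b)\sqrt{2\ln(1/\delta)}$. This holds up to a factor $1+o(1)$ in leakage, an additive $o(1)$ in utility, and a perturbation of at most $r$ per entry. If the leak is a table whose error must lie in a bounded convex set $K$, the collusion threshold is $b\,h(K)/\sqrt{2\ln(1/\delta)}$, where $h(K)$ is the Cheeger constant. Here $K$ must contain a cube much wider than $r$. Below the threshold, one detector defeats all attacks on a database with a sufficiently wide Gaussian prior. Above it, one hybrid attack defeats all sound detectors. For Gaussian noise that is small relative to $K$, correlating the copies through a code does not raise the threshold asymptotically. The general detector is nonconstructive; for squared error it runs in linear time.**

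***Index Terms*—Relational database, fingerprinting, differential privacy, collusion, maximal leakage, Cheeger constant.**

## I. Introduction

An organization that shares a numerical table with several partners has two concerns. The individuals in the table need privacy, and the owner needs to know which partner is responsible if the data appear elsewhere. Differentially private fingerprinting schemes (DPFSs) [1]–[4] try to meet both needs with one perturbation. Wang et al. [1] gave a particularly plain form of this idea: each copy is the original table plus independent Laplace noise, and no collusion-resistant code is used.

Their robustness analysis treats independent additive noise and two collusion rules, averaging and random selection. They also draw attention to *hybrid attacks*, which combine collusion with added noise, and they leave other collusion attacks and Gaussian noise open.

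A larger question lies behind these. A coalition need not follow any listed rule, and it need not publish a table. It can drop columns, remove primary keys, or release a model trained on its copies. **What can $c$ recipients publish without being identified, and at which value of $c$ does the fingerprint stop working?**

*Design Goals and Approach:* We seek an answer with the correct leading constant that is not tied to one measure of utility. Our detector picks a *decoy* database close to the original. It accuses a recipient whose copy has an unusually large privacy loss between the two. If no colluder is accused, the leak cannot reveal much about the database within a small ball. Our main technical result is the converse: a coalition can anonymously run *any* mechanism that reveals slightly less, on an accurate estimate of the database.

Our contributions are as follows. The matching bounds assume that $c$ is large, $c\ge(\ln N)^3$, and $\ln(1/\delta)/\ln c$ is large.

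1) For every utility function on a finite set of leaks, we characterize the worst-case utility that a coalition can reach anonymously (Theorem 4). The characterization is by local maximal leakage. It has a sharp constant, up to a perturbation of the entries that vanishes relative to $b$.

2) For tables with error in a bounded convex set $K$ that is not too thin, we show that the collusion threshold under a wide Gaussian prior is
$$c^*=\frac{b\,h(K)}{\sqrt{2\ln(1/\delta)}}$$
(Theorem 5). An asymptotically optimal attack has the post-collusion hybrid form of [1], with a different collusion rule and noise adapted to $K$.

3) For Gaussian noise that is small relative to $K$, we show that no code with the same single-copy distribution has an asymptotically larger threshold (Theorem 6).

4) We evaluate $c^*$ for squared, absolute and maximum error, and give a linear-time detector for squared error (Section VI).

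## II. Related Work and Background

### A. Privacy-Preserving Database Fingerprinting

Ji et al. [2] introduced entry-level differential privacy (DP) for fingerprinted databases, and Zhang et al. [3] added a collusion-resistant code. Hu et al. [4] encode fingerprints in the variance of Gaussian noise. Wang et al. [1] obtain unbiased copies of real-valued data. These works analyze particular schemes and do not determine what the best detector can achieve.

### B. Attacks

Kilian et al. [5] showed, in a specific statistical model, that erasing Gaussian fingerprints requires $\Omega(\sqrt{N/\ln M})$ of the $M$ distributed copies. Ergün, Kilian and Kumar [6] showed that averaging followed by noise limits collusion resistance to essentially this order.

Exact capacities are known for Gaussian data under squared error [7]. They are also known for finite alphabets when the coalition is constrained through empirical symbol frequencies [8]. These are the closest sharp results. Unlike ours, they apply to each fixed $c$, but they depend on the entrywise form of the constraint. We know of no earlier sharp threshold for general convex error sets or for leaks of arbitrary format.

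### C. Collusion Codes

Boneh and Shaw [9] introduced collusion-secure codes, and Tardos [10] attained the optimal order of length. Bun, Ullman and Vadhan [11] used codes to prove lower bounds for DP. They also record Smith's observation that a private mechanism is a collusion attack.

Our detection statistic is a finite-difference relative of the score attack [12], and our change of measure resembles the packing argument [13]. Lyu and Talwar [14] brought geometry into such lower bounds through the divergence theorem. Their framework gives lower bounds from ingredients chosen for each problem. Here, for additive noise, one geometric quantity controls both detection and attack.

### D. Tools

Let $B$ and $B_\infty$ be the closed unit balls of the Euclidean norm $\|\cdot\|$ and the maximum norm. Write $|A|$ for volume, $\gamma$ for the standard Gaussian measure, and $\Phi,\varphi$ for the standard normal distribution function and density.

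**Fact 1 (Gaussian isoperimetry [15]):** For Borel $A$ and $\rho\ge0$, $\gamma(A+\rho B)\ge\Phi(\Phi^{-1}(\gamma(A))+\rho)$.

Since $\Phi(\rho-\sigma)=\int_\sigma^\infty\varphi(v)e^{v\rho-\rho^2/2}dv$, it follows that
$$\gamma(A)\le\Phi(-\sigma)\quad\Longrightarrow\quad\gamma(A+\rho B)\ge e^{\sigma\rho-\rho^2/2}\gamma(A).\tag{1}$$

**Fact 2 (Caffarelli [16]):** If a probability measure on an interval has density $e^{-F}$ with $F(t)-\alpha t^2/2$ convex, $\alpha>0$, then the increasing map taking $\mathcal N(0,1)$ to it is $\alpha^{-1/2}$-Lipschitz.

**Fact 3 (Minimax [17]):** Let $\mathcal A$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal D$ be convex. If $f:\mathcal A\times\mathcal D\to\mathbb R$ is affine in each argument and continuous in the first, then $\inf_{\mathcal D}\max_{\mathcal A}f=\max_{\mathcal A}\inf_{\mathcal D}f$.

**Fact 4 (Plünnecke–Ruzsa [18]; see [19, eq. (13)]):** Let $A_0$ be compact with $|A_0|>0$, let $s,\kappa>0$, and let $m$ be a positive integer. There is a compact $A\subset A_0$ with $|A|>0$ and
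$$|A+msB|/|A|\le(1+\kappa)\big(|A_0+sB|/|A_0|\big)^m.$$

We also use the following comparison.

**Lemma 1:** Let $\nu$ be Lebesgue or standard Gaussian measure. Let $E$ be a Borel set such that $\nu(A+\rho B)\ge L\,\nu(A)$ for all compact $A\subset E$. If $f,g\ge0$ are Borel and $f(y)\le g(y')$ whenever $y\in E$ and $\|y-y'\|\le\rho$, then $L\int_Ef\,d\nu\le\int g\,d\nu$.

*Proof:* For compact $A\subset E\cap\{f>v\}$ we have $A+\rho B\subset\{g>v\}$. Inner regularity gives $L\,\nu(E\cap\{f>v\})\le\nu(g>v)$. Integrate over $v>0$. ∎

## III. Privacy Model and Threat Model

**TABLE I. Notations**

| Symbol | Description |
|---|---|
| $x\in\mathbb R^N$ | non-key entries of the database |
| $Y_i=x+W_i$ | copy of recipient $i$, with density $p_x$ |
| $b$ | noise scale |
| $c$ | number of colluders |
| $\delta$ | false accusation probability |
| $a$ | $\sqrt{2\ln(1/\delta)}$ |
| $Z\in\mathcal Z$ | the leak |
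| $u(x,z)\in[0,1]$ | utility of leak $z$ for database $x$ |

### A. Privacy Model

The entries of the vectors $W_i$ are independent. Either all are $Lap(b)$ or all are $\mathcal N(0,b^2)$, and our results cover both cases unless stated otherwise. With $b=\Delta/\epsilon$, a Laplace copy is $\epsilon$-entry-level DP for sensitivity $\Delta$ and has exactly the distribution generated in [1].

The set $\mathcal Z$ is either finite, with counting measure, or $\mathbb R^N$, with Lebesgue measure. A *mechanism* is a jointly Borel family $(Q_t)_{t\in\mathbb R^N}$ of probability densities on $\mathcal Z$.

**Definition 1 (Local leakage):** A mechanism $Q$ has *$r$-local leakage at most $\ell$* if there is a mechanism $R$ such that
$$Q_{t}(z)\le e^{\ell}R_{t'}(z)\qquad\text{for all }z\text{ and all }\|t-t'\|\le r.$$

For finite $\mathcal Z$, and apart from measurability, this says that $\ln\sum_z\sup_{t\in t'+rB}Q_t(z)\le\ell$ for all $t'$. The left side is the maximal leakage [20] of $Q$ restricted to a ball.

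**Definition 2 (Benchmark):** For finite $\mathcal Z$, let
$$V(\ell,u)=\sup_Q\inf_x\sum_zu(x,z)Q_x(z),$$
where $Q$ ranges over mechanisms with $r$-local leakage at most $\ell$.

### B. Threat Model

An *attack* is a choice of $c$ recipients and a measurable randomized map from their copies to a leak $Z$. It may depend on the detector and on any prior for $x$. A *detector* sees $x$, all copies and the leak, and outputs a possibly random set of accused recipients. Neither side is computationally bounded.

**Definition 3 (Soundness):** A detector is *$\delta$-sound* if the following holds for every $x$ and $i$. Whenever the leak is generated from $x$, the copies other than $Y_i$, and fresh randomness, recipient $i$ is accused with probability at most $\delta$.

This covers both kinds of false hit in [1], misprosecution and misdiagnosis.

The utility $u$ is any Borel function. For example, $\mathcal Z$ may consist of all files up to a given size, and $u(x,z)$ may be the accuracy on $x$ of the model stored in $z$. No bound below depends on the size of $\mathcal Z$. To restrict $x$ to a domain, set $u=1$ outside it.

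**Definition 4 (Escape utility):** For a detector and an attack, let
$$e(x)=E\big[u(x,Z)\,\mathbf 1\{\text{no colluder is accused}\}\big].$$
The worst-case escape utility is
$$\mathrm{Esc}(u)=\inf_{\delta\text{-sound detectors}}\ \sup_{\text{attacks}}\ \inf_x\ e(x).$$

An infimum over $x$, or an average over a prior, is unavoidable. A coalition that already knows $x$ does not need its copies.

### C. Parameter Regime

The sharp results use a constant $C$, depending only on a tolerance $\eta$, and assume
$$c\ge\max\{C,(\ln N)^3\},\qquad\delta\le c^{-C},\qquad r=bc^{-1/4}.\tag{2}$$
The critical leakage is $\ell^*=car/b$, which equals $ac^{3/4}$ under (2).

## IV. Proposed Scheme

### A. Fingerprint Generation

The owner adds independent noise as in Section III-A and retains each copy. Nothing else is embedded, so fingerprinting costs no utility beyond that of the privacy mechanism.

### B. Fingerprint Detection

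A *decoy rule* assigns to each pair $(x,z)$ a distribution on $x+rB$.

**Algorithm 1: Fingerprint Detection**

*Input:* the database $x$, the copies $Y_i$, the leak $z$, and a decoy rule.

1. Draw one decoy $x'$ from the rule at $(x,z)$.
2. Accuse every recipient $i$ for whom
$$\ln\frac{p_x(Y_i)}{p_{x'}(Y_i)}>\frac{ar}{b}+\frac{r^2}{2b^2}.$$

For Laplace noise the statistic is $(\|Y_i-x'\|_1-\|Y_i-x\|_1)/b$. Given the decoy, it takes $\mathcal O(N)$ time per recipient.

### C. False Hit

**Theorem 1:** For every $r>0$, $\delta\in(0,1)$ and decoy rule, Algorithm 1 is $\delta$-sound.

*Proof:* If the leak is generated without $Y_i$, then $x'$ is independent of $Y_i$. Condition on $x'$, rescale to $b=1$, and apply parts 1) and 2) of Lemma 3 in Appendix A with $d=r$. ∎

## V. Robustness Analysis

### A. Robustness Against Arbitrary Attacks

Put $\ell_0=c\,(ar/b+r^2/2b^2)$ and $\ell_1=\ell_0+\ln2$. Under (2),
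$$\ell_1=\ell^*+\sqrt c/2+\ln2=(1+o(1))\,\ell^*\quad\text{as }C\to\infty.\tag{3}$$

**Theorem 2:** Let $\mathcal Z$ be finite, and let $c\ge1$, $r>0$, $\delta\in(0,1)$ and $\kappa>0$ be arbitrary.

1) For every prior $\Pi$ there is a decoy rule under which every attack satisfies
$$\int e\,d\Pi\le\kappa+\sup_Q\int\sum_zu(x,z)Q_x(z)\,d\Pi(x),$$
where $Q$ ranges over mechanisms with $r$-local leakage at most $\ell_1$.

2) There is a decoy rule under which every attack satisfies $\inf_xe(x)\le V(\ell_1,u)+\kappa$.

*Proof:* First fix an attack. Let $A_z(y)$ be its probability of output $z$ on the copies $y=(y_1,\dots,y_c)$, and put
$$q_x(z)=\int A_z(y)\prod_ip_x(y_i)\,dy.$$
This is continuous in $x$. Let the decoy $x'=x'(x,z)$ be a Borel choice of minimizer of $t\mapsto q_t(z)$ on $x+rB$. If no colluder is accused, then
$$\prod_ip_x(y_i)\le e^{\ell_0}\prod_ip_{x'}(y_i).\tag{4}$$
Hence the probability of leaking $z$ with no colluder accused is at most
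$$\hat q_x(z)=\min\Big\{q_x(z),\ e^{\ell_0}\min_{t\in x+rB}q_t(z)\Big\}.$$

Complete $\hat q_x$ to a probability vector $Q_x$ by placing the missing mass on a fixed $z_0$. For $\|x-t\|\le r$,
$$Q_x(z)\le2e^{\ell_0}\cdot\tfrac12\big(q_t(z)+\mathbf 1\{z=z_0\}\big).$$
Thus $Q$ has $r$-local leakage at most $\ell_1$, and $e(x)\le\sum_zu(x,z)Q_x(z)$ for every $x$. This proves both bounds for a decoy rule that depends on the attack.

It remains to remove that dependence. The attacks $(A_z)_z$ form a convex, weak-\* compact subset of $L^\infty(\mathbb R^{cN})^{\mathcal Z}$. For a fixed prior and decoy rule, $\int e\,d\Pi$ has the form $\sum_z\int A_zG_z\,dy$ with $G_z\in L^1$. It is therefore affine and continuous in the attack. Fact 3, applied to finite mixtures of decoy rules, gives 1).

For 2), apply Fact 3 to finite mixtures of tuples $(x,(x'_z)_{z\in\mathcal Z})$ with $x'_z\in x+rB$. Some mixture holds every attack to $V(\ell_1,u)+\kappa$ on average. It defines a finitely supported prior and, by conditioning on $x$, a decoy rule; take $x'=x$ off the support. The infimum of $e$ is at most its average.

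Algorithm 1 treats all recipients alike, so the same rule works for every choice of coalition. ∎

A smaller coalition can be viewed as one of size $c$ that ignores some copies. By Theorem 1, this adds at most $c\delta$ to the bounds.

### B. The Optimal Hybrid Attack

**Algorithm 2: Hybrid Attack**

*Input:* the copies $Y_1,\dots,Y_c$ and a mechanism $Q$.

1. Independently for each entry $j$, draw $T_j$ with density proportional to $\prod_{i=1}^cp(Y_{ij}-t)$, where $p$ is the noise density.
2. Leak $Z\sim Q_T$.

For Laplace noise, the first step is a randomized median and an instance of the exponential mechanism [21].

**Theorem 3:** For every $\eta\in(0,1)$ there is $C$ such that the following holds under (2). Let $Q$ have $r$-local leakage at most $(1-\eta)\ell^*$. For every $x$ and every $\delta$-sound detector, Algorithm 2 satisfies
$$\Pr\big[\|T-x\|_\infty\le r\text{ and no colluder is accused}\big]\ge1-\eta.$$

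The proof is in Appendices B and C. Its idea is that a colluder is at risk only if $T$ falls into a set, depending on the leak, of very small probability. Such a set expands rapidly under a small enlargement. A mechanism with small local leakage cannot concentrate an output on it.

The theorem allows detectors that examine all copies jointly.

### C. What Can Be Leaked Anonymously

Let $u^-(t,z)=\inf\{u(x,z):\|x-t\|_\infty\le r\}$. This is the utility that survives a change of at most $r=o(b)$ in each entry.

**Theorem 4:** For every $\eta\in(0,1)$ there is $C$ such that, under (2), every finite $\mathcal Z$ and every utility $u$ satisfy
$$V\big((1-\eta)\ell^*,u^-\big)-\eta\ \le\ \mathrm{Esc}(u)\ \le\ V\big((1+\eta)\ell^*,u\big).$$

*Proof:* The upper bound follows from Theorems 1 and 2 and (3).

For the lower bound, let $Q$ have $r$-local leakage at most $(1-\eta)\ell^*$, with $\sum_zu^-(t,z)Q_t(z)\ge v$ for all $t$. Run Algorithm 2. Given any $T$ with $\|T-x\|_\infty\le r$, the expectation of $u(x,Z)$ is at least $v$. Since $u\le1$, Theorem 3 gives $e(x)\ge v-\eta$ for every $x$ and every sound detector. ∎

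### D. The Collusion Threshold for Tables

Now let the leak be a table $z\in\mathbb R^N$. Call it *useful* if $z-x\in K$, where $K$ is nonempty, bounded and open. The set $K$ need not be defined entry by entry. It can combine an entrywise tolerance with a workload of queries, or bound the spectral norm of the error.

**Definition 5 (Cheeger constant [22]):**
$$h(K)=\inf_A\frac{\mathrm{area}(\partial A)}{|A|}=\inf_F\frac{\int\|\nabla F\|}{\int F}.\tag{5}$$
Here $A\subset K$ ranges over compact sets with smooth boundary and positive volume, and $F\ge0$ ranges over nonzero Lipschitz functions vanishing outside $K$.

The equality is the standard consequence of the coarea formula. The constant decreases as $K$ grows, and $h(\lambda K)=h(K)/\lambda$ for $\lambda>0$. The next lemma passes from surface area to enlargements of finite radius.

**Lemma 2:** Let $\rho>0$.

1) Every compact $A\subset K$ satisfies $|A+\rho B|\ge e^{\rho\,h(K+\rho B)}|A|$.

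2) For every $h'>h(K)$ there is a compact $A\subset K$ with $0<|A|$ and $|A+\rho B|\le e^{\rho h'}|A|$.

*Proof:* 1) Assume $|A|>0$ and put $v(s)=|A+sB|$. For $s+\tau\le\rho$, use $F=(1-\mathrm{dist}(\cdot,A+sB)/\tau)_+$ in (5). This gives
$$v(s+\tau)-v(s)\ge\tau\,h(K+\rho B)\,v(s).$$
Iterate with $\tau=\rho/m$ and let $m\to\infty$.

2) Choose $h''\in(h(K),h')$ and a smooth compact $A_0\subset K$ with $\mathrm{area}(\partial A_0)<h''|A_0|$. For large $m$, $|A_0+(\rho/m)B|\le e^{\rho h''/m}|A_0|$. Apply Fact 4 with $1+\kappa=e^{\rho(h'-h'')}$. ∎

**Theorem 5:** For every $\eta\in(0,1)$ there is $C$ such that the following holds under (2). Let $K$ be bounded, open and convex, with $CrB_\infty\subset K$. Put $c^*=b\,h(K)/a$.

1) Suppose $c\le(1-\eta)c^*$, and let $x$ have a Gaussian prior with covariance $\Sigma\succeq s^2I$, where $s\ge C\sqrt N/h(K)$. There is a $\delta$-sound detector under which every attack has probability at most $\eta$ of leaking a useful table with no colluder accused.

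2) Suppose $c\ge(1+\eta)c^*$. There is a noise vector $U$, independent of $T$ and the copies, with the following property. For every $x$ and every $\delta$-sound detector, with probability at least $1-\eta$ the leak $Z=T+U$ is useful and no colluder is accused. If $K=-K$, the leak can be made unbiased.

*Proof:* Write $h=h(K)$. We have $rB\subset rB_\infty\subset K/C$.

1) Let $\Pi$ denote the prior density and $\bar x$ its mean. Since $\mathrm{tr}\,\Sigma^{-1}\le N/s^2$, Markov's inequality gives probability at least $1-\eta/2$ to the compact set
$$X_0=\big\{x:\|\Sigma^{-1}(x-\bar x)\|\le\sqrt{2N/\eta}\,/s\big\}.$$
Because $K$ contains a ball of radius $Cr$, we have $rh\le N/C$, and so $r/s\le rh/(C\sqrt N)\le\sqrt N$. For $x\in X_0$, $\|x'-x\|\le r$ and large $C$, it follows that
$$\ln\frac{\Pi(x)}{\Pi(x')}\le\frac rs\Big(\sqrt{2N/\eta}+\frac r{2s}\Big)\le\frac{\eta rh}8.\tag{6}$$

The detector rounds the leak to a finite $r$-net $\mathcal Z$ of $X_0+K$. Set
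$$u(x,z)=\mathbf 1\{x\in X_0,\ z-x\in K+rB\}.$$
For $x\in X_0$, a useful leak has utility 1 after rounding.

Let $Q$ have $r$-local leakage at most $\ell_1$, with $R$ as in Definition 1. Fix $z$ and apply Lemma 1 with
$$E=\{x:u(x,z)=1\},\quad f(x)=Q_x(z)\Pi(x),\quad g(x)=e^{\ell_1+\eta rh/8}R_x(z)\Pi(x).$$
Since $K+2rB\subset(1+2/C)K$, Lemma 2 allows $L=e^{rh/(1+2/C)}$. Summing over $z$ gives
$$\int\sum_zu(x,z)Q_x(z)\Pi(x)\,dx\le\exp\Big(\ell_1+\frac{\eta rh}8-\frac{rh}{1+2/C}\Big).\tag{7}$$
The assumption on $c$ says that $\ell^*\le(1-\eta)rh$. By (3), the right side of (7) is at most $e^{-\eta\ell^*/2}$ for large $C$. Theorem 2 now bounds the attack's success probability by $\eta/2+e^{-\eta\ell^*/2}+\kappa\le\eta$.

2) Let $K^-=(1-1/C)K$. Then $K^-+rB_\infty\subset K$, and $r\,h(K^-)<(1-\eta/4)\ell^*$ for large $C$. Lemma 2 gives a compact $A\subset K^-$ with
$$|A+rB|\le e^{(1-\eta/4)\ell^*}|A|.$$
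Let $Q_t$ be uniform on $t+A$ and $R_t$ uniform on $t+A+rB$. Then $Q$ has $r$-local leakage at most $(1-\eta/4)\ell^*$. Apply Theorem 3 with tolerance $\eta/4$. The leak is useful whenever $\|T-x\|_\infty\le r$.

If $K=-K$, use $A$ or $-A$ with equal probability. Averaging the two mechanisms preserves the leakage bound. Both $U$ and $T-x$ are then symmetric, so $EZ=x$. ∎

### E. Comparison With Collusion Codes

A code correlates the noise of different recipients. Allow any joint distribution of the vectors $W_i$ and a secret detection key, subject to $W_i\sim\mathcal N(0,b^2I)$ for each $i$.

**Theorem 6:** For every $\eta\in(0,1)$ there is $C$ such that the following holds for $c\ge C$ and $\delta\le c^{-C}$. Let $K$ be bounded, open and convex, and let $\lambda\in(0,1)$ satisfy $\Pr[W_1\notin\lambda K]\le c^{-2}$. If $c\ge(1+\eta)c^*/(1-\lambda)$, then averaging followed by independent noise defeats every such scheme with a $\delta$-sound detector: with probability at least $1-\eta$, the leak is useful and no colluder is accused.

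The proof is in Appendix D. In the setting of Theorem 5, independent Gaussian noise is therefore within a factor $(1+o(1))/(1-\lambda)$ of every code with the same single-copy distribution.

## VI. Examples and Analysis

### A. Standard Error Measures

**Proposition 1:** As $N\to\infty$, the sets in Table II satisfy $h(K)=(\beta+o(1))\sqrt N/D$. Hence
$$c^*=(\beta+o(1))\,\frac bD\sqrt{\frac N{2\ln(1/\delta)}}.$$

**TABLE II. Threshold Constants**

| Criterion | $K$ | $\beta$ |
|---|---|---|
| Root mean square error | $\lVert v\rVert<D\sqrt N$ | $1$ |
| Mean absolute error | $\lVert v\rVert_1<DN$ | $\sqrt{16\alpha_0^3/27}\approx0.792$ |
| Maximum error | $\lVert v\rVert_\infty<D$ | $\pi$ |

Here $-\alpha_0\approx-1.0188$ is the largest zero of the derivative of the Airy function. The proof is in Appendix E. In all three cases, the prior condition in Theorem 5 asks only that $s$ be a large constant multiple of $D$.

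### B. An Explicit Detector for Squared Error

Let $K$ be the open ball of radius $D\sqrt N$, so $h=\sqrt N/D$. When $z-x\in K$, take
$$x'=x+\tau(x-z),\qquad\tau=r/(D\sqrt N),$$
and otherwise take $x'=x$. This linear-time rule achieves part 1) of Theorem 5.

Indeed, for fixed copies and leak, the map $x\mapsto x+\tau(x-z)$ is injective with Jacobian $(1+\tau)^N$. By (4), (6) and a change of variables, the probability that $x\in X_0$, the leak is useful and no colluder is accused is at most
$$e^{\ell_0+\eta rh/8}(1+\tau)^{-N}.$$
Since $N\ln(1+\tau)\ge rh/(1+\tau)$ and $\tau\le1/C$, this is at most the right side of (7).

## VII. Conclusion

For large coalitions and small false accusation probability, the robustness of Laplace and Gaussian fingerprints is governed by local maximal leakage. For tables with a convex error set, under the conditions of Theorem 5, this reduces to the Cheeger constant. In that setting hybrid attacks, in which collusion is followed by independent noise, are asymptotically the strongest possible.

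*Future work:* Our constant $C$ is not explicit, and sharp thresholds for small coalitions under general utility criteria remain open. The general decoy rule comes from a minimax argument, so it would be useful to compute it for specific learning tasks. Theorem 6 is proved only for Gaussian noise. We have also not analyzed the privacy cost of publishing accusations.

## Appendix A: Calculation of the Privacy Loss

We rescale to $b=1$ in all appendices. Call a family of positive densities $(p_t)_{t\in\mathbb R^N}$ *regular* if
$$\int p_t^\lambda p_{t'}^{1-\lambda}\le e^{\lambda(\lambda-1)\|t-t'\|^2/2}\qquad\text{for all }t,t'\text{ and }\lambda\ge1.$$
This is a metric form of concentrated DP. The next lemma collects standard arguments [23], [24].

**Lemma 3:**

1) Every family $p_t(w)\propto\prod_jf_j(w_j)e^{-|w_j-t_j|}$ with $f_j>0$ is regular. So is $\mathcal N(m+st,vI)$ when $s^2\le v$.

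2) In a regular family, if $\|t-t'\|\le d$ and $d>0$, then $\Pr_{p_t}[\ln(p_t/p_{t'})>ad+d^2/2]\le e^{-a^2/2}$.

3) In a regular family, let $g(t)=\int\psi\,p_t$ with $0\le\psi\le1$. Then either $g\equiv0$ or $G=\sqrt{2\ln(1/g)}$ is 1-Lipschitz.

*Proof:* Put $\Lambda=\ln(p_t/p_{t'})$.

1) Let $\chi(\lambda)=\ln E_{p_{t'}}e^{\lambda\Lambda}$, so $\chi(0)=\chi(1)=0$. In the first family, $\chi''$ is the variance of $\Lambda$ under a product measure. The $j$th summand of $\Lambda$ ranges over an interval of length at most $2|t_j-t'_j|$, so $\chi''\le\|t-t'\|^2$. Thus $\lambda(\lambda-1)\|t-t'\|^2/2-\chi(\lambda)$ is convex and vanishes at 0 and 1. It is therefore nonnegative for $\lambda\ge1$. In the Gaussian family, $\chi(\lambda)=\lambda(\lambda-1)s^2\|t-t'\|^2/(2v)$.

2) For $\lambda\ge0$, $E_{p_t}e^{\lambda\Lambda}\le e^{\lambda(\lambda+1)d^2/2}$. Apply Markov's inequality with $\lambda=a/d$.

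3) Let $d=\|t-t'\|>0$. Hölder's inequality gives $g(t)\le g(t')^{1-1/\lambda}e^{(\lambda-1)d^2/2}$ for $\lambda>1$. If $G(t')>d$, the choice $\lambda=G(t')/d$ yields $G(t)\ge G(t')-d$. Otherwise this inequality is trivial. ∎

## Appendix B: The Coalition's Estimate

The law of $T-x$ does not depend on $x$, so translate to $x=0$. Let $J=[-r,r]$. In Appendices B and C, asymptotic notation refers to $c\to\infty$ and is uniform in $N\le\exp(c^{1/3})$.

**Lemma 4:** $\Pr[T\notin J^N]\le4Ne^{-\sqrt c/32}=o(1/c)$.

*Proof:* For Gaussian noise, $T_j\sim\mathcal N(0,2/c)$ and the bound follows directly.

For Laplace noise, let $m$ be the $\lceil c/2\rceil$th smallest of $W_{1j},\dots,W_{cj}$. Given the residuals $W_{ij}-m$, both $m$ and $m-T_j$ have density proportional to $s\mapsto\prod_ip(W_{ij}-m+s)$. They therefore have the same law, and
$$\Pr[|T_j|>r]\le2\Pr[|m|>r/2].$$
Each sample exceeds $r/2$ with probability $e^{-r/2}/2\le1/2-r/8$. Hoeffding's inequality and symmetry give $\Pr[|m|>r/2]\le2e^{-cr^2/32}$. Sum over $j$. ∎

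Fix a colluder $k$, and let $W_{-k}$ denote the noise of the other colluders. Put $\mathcal T=J^N$ for Laplace noise and $\mathcal T=\mathbb R^N$ for Gaussian noise.

**Lemma 5:** There is an event $\mathcal G_k$, determined by $W_{-k}$ and of probability $1-o(1/c)$, on which the following hold conditionally on $W_{-k}$.

1) $\Pr[T\in\mathcal T]\ge1/2$.

2) The densities $\tilde p_t$ of $W_k$ given $T=t$ form a regular family.

3) The law $\mu$ of $T$ given $T\in\mathcal T$ is the image of $\gamma$ under a $\theta$-Lipschitz map $S$, where $\theta^2=(1+o(1))/c$.

*Proof:* For Gaussian noise, $T=m+W_k/c+\xi/\sqrt c$, where $m=\sum_{i\ne k}W_i/c$ and $\xi\sim\gamma$. Hence $\mu=\mathcal N(m,(c+1)c^{-2}I)$. Also $\tilde p_t=\mathcal N(s(t-m),sI)$ with $s=c/(c+1)$. All three claims follow.

Now take Laplace noise. Claim 1) holds with probability $1-o(1/c)$ by Lemma 4 and Markov's inequality.

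Let $F_j(t)=\sum_{i\ne k}|W_{ij}-t|$. Given $W_{-k}$, the pairs $(W_{kj},T_j)$ are independent, with densities
$$f_j(w)\,e^{-|w-t|}\,e^{-F_j(t)},\qquad f_j(w)=\frac{e^{-|w|}/2}{\int e^{-F_j(s)-|w-s|}ds}.$$
Claim 2) follows from Lemma 3. Moreover $\mu=\bigotimes_j\mu_j$, where $\mu_j$ has density on $J$ proportional to $e^{-F_j}H_j$, with
$$H_j(t)=\int f_j(w)e^{-|w-t|}dw.$$
The function $\ln H_j$ is 1-Lipschitz, so its oscillation on $J$ is at most $2r=o(1)$.

We next show that $F_j$ is close to a strongly convex function. Put $\omega=c^{-3/5}$ and
$$n_j(t)=\#\{i\ne k:|W_{ij}-t|\le\omega\}.$$
Cover $[-r-\omega,r+\omega]$ by at most $c$ consecutive cells of length $\omega c^{-0.01}$. The noise density on these cells is $(1+o(1))/2$, so each cell has expected count $(1+o(1))c^{0.39}/2$. By Chernoff's bound, all counts for all $j$ have relative error at most $c^{-0.01}$, except with probability $2Nc\,e^{-\Omega(c^{0.37})}=o(1/c)$. Include this event in $\mathcal G_k$. On it, $n_j(t)=(1+o(1))c\omega$ uniformly in $j$ and $t\in J$.

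Let $\bar F_j(t)$ be the average of $F_j$ over $[t-\omega,t+\omega]$. Averaging changes $|t|$ only for $|t|\le\omega$, where it gives $(t^2+\omega^2)/(2\omega)$. Thus on $J$,
$$\bar F_j''=n_j/\omega\ge\alpha:=(1-o(1))c\ \text{ a.e.},\qquad0\le\bar F_j-F_j\le n_j\omega/2=O(c^{-1/5}).$$
Let $\nu_j$ have density proportional to $e^{-\bar F_j}$ on $J$. The densities of $\mu_j$ and $\nu_j$ then differ by a factor of at most $e^\zeta$, where $\zeta=o(1)$.

Let $\mathcal I=\varphi\circ\Phi^{-1}$. Fact 2 says that the density of $\nu_j$ at $t$ is at least $\sqrt\alpha\,\mathcal I(\nu_j(-\infty,t])$. The function $\mathcal I$ is concave, symmetric about $1/2$, and zero at 0. Both tails of $\mu_j$ are at most $e^\zeta$ times those of $\nu_j$, so
$$\mathcal I(\mu_j(-\infty,t])\le e^\zeta\,\mathcal I(\nu_j(-\infty,t]).$$
Hence the density of $\mu_j$ at $t$ is at least $e^{-2\zeta}\sqrt\alpha\,\mathcal I(\mu_j(-\infty,t])$. Equivalently, the increasing map from $\mathcal N(0,1)$ to $\mu_j$ is Lipschitz with constant $e^{2\zeta}/\sqrt\alpha$. The product of these maps proves 3). ∎

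## Appendix C: Proof of Theorem 3

By Lemma 4 and a union bound, it suffices to show that each colluder $k$ is accused with probability $o(1/c)$.

*Step 1: Using soundness.* Let $\psi(z,w)$ be the probability that the detector accuses $k$ on leak $z$ when $W_k=w$. It is averaged over the detector's randomness and the noise of non-colluders, and it depends on $W_{-k}$. Put
$$\delta(z)=\int\psi(z,w)p_0(w)\,dw.$$
Run the attack with $Y_k$ replaced by a freshly generated copy. The resulting leak has the same joint law with $W_{-k}$ as $Z$, and Definition 3 applies to it. Thus $E\,\delta(Z)\le\delta$, and
$$\Pr[\delta(Z)>c^2\delta]\le c^{-2}.\tag{8}$$

Given $W_{-k}$ and $T$, the leak is independent of $W_k$. The probability of accusing $k$, given $W_{-k}$, $T=t$ and $Z=z$, is therefore
$$g_z(t)=\int\psi(z,w)\,\tilde p_t(w)\,dw.$$
Let $E_z=\{t:g_z(t)>c^{-2}\}$.

*Step 2: The set $E_z$ is very small.* Fix $W_{-k}\in\mathcal G_k$ and $z$ with $\delta(z)\le c^2\delta$. Assume $g_z\not\equiv0$, since otherwise $E_z$ is empty.

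The average of $g_z$ over the law of $T$ given $W_{-k}$ is $\delta(z)$. By part 1) of Lemma 5, $\int g_z\,d\mu\le2c^2\delta$. Hence $\mu(g_z\le4c^2\delta)\ge1/2$. Put
$$a_1=\sqrt{2\ln\frac1{4c^2\delta}},\qquad a_2=2\sqrt{\ln c}.$$
By part 3) of Lemma 3, the sets $\{g_z\le4c^2\delta\}$ and $E_z$ are at distance at least $a_1-a_2$. Their preimages under $S$ are at distance at least $\sigma=(a_1-a_2)/\theta$. Fact 1 gives
$$\gamma(S^{-1}E_z)\le\Phi(-\sigma).$$

*Step 3: Using the leakage bound.* Let $\ell=(1-\eta)car$ and $\rho=r/\theta$, and take $R$ from Definition 1. Apply Lemma 1 to the measure $\gamma$, the set $S^{-1}E_z$, and the functions
$$f(y)=Q_{S(y)}(z),\qquad g(y)=e^\ell R_{S(y)}(z).$$
By (1), we may take $L=e^{\sigma\rho-\rho^2/2}$. Therefore
$$\int_{E_z}Q_t(z)\,d\mu(t)\le\exp\Big(\ell-\frac r{\theta^2}\Big(a_1-a_2-\frac r2\Big)\Big)\int R_t(z)\,d\mu(t).\tag{9}$$

Condition (2) gives $a^2\ge2C\ln c$. For large $C$, we thus have $a_1-a_2-r/2\ge(1-\eta/4)a$ and $\theta^{-2}\ge(1-\eta/4)c$. The exponential factor in (9) is then at most $e^{-\eta car/2}$. Summing or integrating (9) over the admissible $z$ gives
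$$\Pr\big[\mathcal G_k,\ T\in\mathcal T,\ \delta(Z)\le c^2\delta,\ T\in E_Z\big]\le e^{-\eta car/2}.$$

When $T\notin E_Z$, the conditional probability of accusation is at most $c^{-2}$. Together with (8), this yields
$$\Pr[k\text{ is accused}]\le\Pr[\text{not }\mathcal G_k]+\Pr[T\notin\mathcal T]+2c^{-2}+e^{-\eta ac^{3/4}/2}=o(1/c).\qquad∎$$

## Appendix D: Proof of Theorem 6

We have $h((1-\lambda)K)\le ca/(1+\eta)<(1-\eta/2)ca$. Put $\rho=\eta a/4$. Lemma 2 gives a compact $A\subset(1-\lambda)K$ with
$$|A+(\rho/c)B|\le e^{(1-\eta/2)a\rho}|A|.$$
The coalition leaks $Z=c^{-1}\sum_iY_i+U$, with $U$ uniform on $A$. By convexity, $Z$ is useful if every $W_i$ in the coalition lies in $\lambda K$. This has probability at least $1-1/c$.

Fix $k$, and put $X=W_k/c+U$ and $m(v)=\gamma\{w:v-w/c\in A\}$. Given all noise vectors and the key, $X$ has density at most $1/|A|$. If $W_k$ is replaced in $X$ by a fresh Gaussian vector, the density becomes $m(v)/|A|$, and Definition 3 applies to the resulting leak. Comparing the two densities on $\{m\ge c^2\delta\}$ gives
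$$\Pr[k\text{ is accused}]\le c^{-2}+\Pr[m(X)<c^2\delta].$$

Define $\sigma$ by $\Phi(-\sigma)=c^2\delta$. For large $C$, $\sigma\ge(1-\eta/4)a$. If $m(v)<c^2\delta$, then (1) gives
$$m(v)\le e^{-\sigma\rho+\rho^2/2}\,\gamma\{w:v-w/c\in A+(\rho/c)B\}.$$
The marginal density of $X$ is $m(v)/|A|$, however the recipients' noise is correlated. Integrating over $v$ gives
$$\Pr[m(X)<c^2\delta]\le e^{-\sigma\rho+\rho^2/2}\frac{|A+(\rho/c)B|}{|A|}\le e^{-\eta^2a^2/32}\le c^{-2}.$$
A union bound makes the total failure probability at most $3/c\le\eta$. ∎

## Appendix E: Calculation of the Cheeger Constants

For a ball of radius $\rho$, concentric balls give $h\le N/\rho$. The divergence theorem for the field $v/\rho$ gives the reverse inequality.

For the other two sets we use the known densities of least Fisher information, which also appear in private mechanism design [25]. The upper bound for the cube is the Cheeger-inequality argument used in [26].

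*Lower bounds.* Suppose $\psi$ is continuously differentiable with $\psi'\le M_0$, where $M_0\ge0$, and
$$\sum_j\big(2\psi'(v_j)-\psi(v_j)^2\big)\ge NI_0\qquad\text{on }K.$$
Put $\Psi(v)=(\psi(v_j))_j$ and $n=\sqrt{1+\|\Psi\|^2}$. The field $\Psi/n$ has norm at most 1. For large $N$,
$$\mathrm{div}\frac\Psi n\ge\frac{\sum_j\psi'(v_j)-M_0}{n}\ge\frac{NI_0+n^2-1-2M_0}{2n}\ge\sqrt{NI_0-1-2M_0}.$$
The divergence theorem gives $h(K)\ge(1-o(1))\sqrt{NI_0}$.

For maximum error, scale to $D=1$ and take $\psi(v)=k\tan(kv/2)$ with $k<\pi$. Then $\psi'$ is bounded on $[-1,1]$ and $I_0=k^2$. Let $k\to\pi$.

For mean absolute error, scale to $D=2\alpha_0/3$. Take $\phi(v)=\mathrm{Ai}(|v|-\alpha_0)$ and $\psi=-2\phi'/\phi$. The function $\phi$ is positive and solves $\phi''=(|v|-\alpha_0)\phi$, so
$$2\psi'-\psi^2=4(\alpha_0-|v|).$$
The derivative $\psi'$ is bounded because $\mathrm{Ai}'(s)/\mathrm{Ai}(s)=-\sqrt s+O(1/s)$ as $s\to\infty$. Thus $I_0=4\alpha_0/3$, and $I_0D^2=16\alpha_0^3/27$.

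*Upper bounds.* Let $f$ be a density with Fisher information $I_0$, and put $F(v)=\prod_jf(v_j)$. The Cauchy–Schwarz inequality gives $\int\|\nabla F\|\le\sqrt{NI_0}$.

For the cube, use $f(v)=\cos^2(\pi v/2)$ on $[-1,1]$, which has $I_0=\pi^2$, in (5).

For mean absolute error, normalize $\phi$ so that $f=\phi^2$ is a density. Multiply its differential equation by $\phi$ and by $v\phi'$ and integrate. This gives
$$\int\phi'^2+\int|v|\phi^2=\alpha_0,\qquad2\int\phi'^2=\int|v|\phi^2.$$
Hence $E|v|=D$ and $I_0=4\alpha_0/3$.

Multiply $F$ by a cutoff that falls linearly from 1 to 0 as $\|v\|_1/N$ goes from $D+\kappa$ to $D+2\kappa$. The cutoff has gradient at most $1/(\kappa\sqrt N)$, and it retains mass $1-o(1)$ by the law of large numbers. By (5), the set with tolerance $D+2\kappa$ has Cheeger constant at most $(1+o(1))\sqrt{NI_0}$. Rescale and let $\kappa\to0$. ∎
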